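# The Price of Treating Policies as Bandit Arms in Tree MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Shah et al. (AAMAS 2026) learn in a Tree Markov Decision Problem (T-MDP) by running bandit algorithms over policies. Their algorithms, Lucb-T and Ucb-T, add to a policy's empirical value a confidence width determined by its least-played terminal state. We determine how far this method can be improved by changing the width.

Let $N$ be the number of terminal states, and $K$ the largest number consistent with one policy. For every width that is non-increasing in the play count, even one tuned on the data, there are horizon-two T-MDPs on which Ucb-T has regret $\Omega(\min\{T,\sqrt{KNT}\})$. For small $\epsilon$ and $\delta$, Lucb-T likewise needs $\Omega(KN/\epsilon^2)$ episodes. On these trees, other algorithms avoid the factor $K$. We give widths that match the first bound up to a constant, and the second up to logarithms, on all T-MDPs.

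Narrow widths are much worse. With the simplified width of the original experiments, there are T-MDPs on which Ucb-T has linear regret for $e^{\Omega(N)}$ episodes. For fixed small $\epsilon$, Lucb-T then errs with probability tending to one as $N$ grows. Our lower bounds concern these two algorithms, rather than all learners.

## 1 Introduction

Many algorithms for sequential decision making are built from algorithms for multi-armed bandits. The most direct construction makes every policy an arm. It is usually ruled out by the number of policies.

Shah, Anandanarayanan, Moharir and Kalyanakrishnan [1] showed that this construction is practical in T-MDPs, which model play against a stationary opponent under perfect recall. Policies share data through the terminal states that they have in common. The resulting algorithms, Lucb-T and Ucb-T, adapt Lucb [2] and Ucb [3] and perform well on large games.

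The guarantees in [1] multiply a sum of gap terms by the number $N$ of terminal states. The authors attribute this factor to a union bound, and their experiments use a much narrower width that does not grow with the tree. Could a better analysis justify the narrow width? Could some other width make the algorithms optimal?

We answer both questions in the negative, and find what the best width achieves. The relevant parameter is $K$, the largest number of terminal states consistent with one policy. Our contributions are the following.

1. **A lower bound for every width** (Section 4). With any non-increasing width, Ucb-T has worst-case regret $\Omega(\min\{T,\sqrt{KNT}\})$. For $\epsilon,\delta$ below an absolute constant, Lucb-T needs $\Omega(KN/\epsilon^2)$ episodes. On the same trees, $O(\sqrt{NT})$ regret is achievable.
2. **An exponential trap for narrow widths** (Section 5). On a family of trees, the experimental width of [1] gives Ucb-T linear regret for $e^{\Omega(N)}$ episodes, and Lucb-T is not PAC. Consequently, with any width $\sqrt{f(t)/m}$ for non-decreasing $f$, the gap terms must be multiplied by $\Omega(K)$ on some instances.
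3. **Matching upper bounds** (Section 6). One width gives regret $O(\sqrt{KNT})$. Another gives $O\big((K+\ln T)\sum_\sigma 1/\Delta^{\min}_\sigma\big)$. The leading term in [1, Theorem 10] is $N\ln T\sum_\sigma \Delta^{\max}_\sigma/(\Delta^{\min}_\sigma)^2$. A third width matches the bound for Lucb-T up to logarithms.

The obstacle is that a width based on a *minimum* of counts rewards exploration in only one of the situations that chance may produce. In all the others, the chosen policy is greedy.

The lower bounds hold for both value estimators described in [1], with a restriction in Section 5 on the value given to unvisited actions. The upper bounds are for the estimator analysed there. We do not cover the variant Lucb-T-Uniform, which discards data.

## 2 Problem Description

### 2.1 Tree MDPs and learning problems

A T-MDP is a finite rooted tree in which each action of a non-terminal state leads to a random child. Action sets may depend on the state. The tree is known, as is the return $\rho(\sigma)\in[0,1]$ of each terminal state $\sigma\in\Sigma$. An *instance* specifies the unknown transition probabilities.

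A policy $\pi$ assigns an action to every non-terminal state. It is *consistent* with $\sigma$ if it takes every action on the path to $\sigma$. Let $X(\pi)$ be the set of terminal states consistent with $\pi$, and let $q(\sigma)$ be the product of the transition probabilities on the path to $\sigma$. Then

$$\sum_{\sigma\in X(\pi)}q(\sigma)=1,\qquad V(\pi)=\sum_{\sigma\in X(\pi)}q(\sigma)\rho(\sigma).$$

Write $N=|\Sigma|\ge2$ and $K=\max_\pi|X(\pi)|$. Let $\pi^\star$ maximise $V$, and put $\Delta_\pi=V(\pi^\star)-V(\pi)$. Let $\Delta^{\min}_\sigma$ and $\Delta^{\max}_\sigma$ be the smallest and largest positive gaps of policies consistent with $\sigma$. Define

$$\Gamma=\sum_\sigma 1/\Delta^{\min}_\sigma,$$

omitting terminal states for which no such policy exists.

The regret $R_T$ is the expected sum of the gaps of the policies played in the first $T$ episodes. An algorithm is $(\epsilon,\delta)$-PAC on a tree if, on every instance, it stops almost surely and returns a policy of gap at most $\epsilon$ with probability at least $1-\delta$.

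### 2.2 Policies as arms

An episode *plays* $\sigma$ if its policy is consistent with $\sigma$. The algorithms proceed in rounds of one or two episodes. At the start of round $t$, let $n^t(\sigma)$ and $n^t_+(\sigma)$ count the episodes that have played $\sigma$ and reached $\sigma$, respectively. Put $n^t(\pi)=\min_{\sigma\in X(\pi)}n^t(\sigma)$.

While some terminal state is unplayed, the round is *initial*, and it plays one policy consistent with such a state. Afterwards, define the *terminal estimator* and the *index*:

$$\widehat q^{\,t}(\sigma)=\frac{n^t_+(\sigma)}{n^t(\sigma)},\qquad \widehat V^t(\pi)=\sum_{\sigma\in X(\pi)}\widehat q^{\,t}(\sigma)\rho(\sigma),\qquad I^t(\pi)=\widehat V^t(\pi)+\beta_t(n^t(\pi)).$$

A *width rule* chooses a non-increasing function $\beta_t:\mathbb N\to[0,\infty)$ in each round. It may use the tree, $\epsilon$, $\delta$, $T$ and the entire history. Ties and initial choices may be resolved in any way that uses only this information.

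- **Ucb-T** plays a maximiser of $I^t$.
- **Lucb-T** picks $\pi_1$ maximising $\widehat V^t$, and $\pi_2\ne\pi_1$ maximising $I^t$ among the remaining policies. It returns $\pi_1$ if
$$\min\{\widehat V^t(\pi_1),1\}-\beta_t(n^t(\pi_1))\ge I^t(\pi_2)-\epsilon.$$
Otherwise it plays $\pi_1$ and then $\pi_2$.

We use two simple facts repeatedly.

**Counting.** For each $m$, at most $N$ rounds play a policy with $n^t(\pi)=m$, since each such round moves some count beyond $m$. Terminal states that are children of one action have equal counts, so they may be counted once.

**Stopping.** If Lucb-T does not stop in a non-initial round, then $\widehat V^t(\pi_2)\le\widehat V^t(\pi_1)$ gives

$$(\widehat V^t(\pi_1)-1)_++\beta_t(n^t(\pi_1))+\beta_t(n^t(\pi_2))>\epsilon. \tag{1}$$

### 2.3 Context trees

Our examples are *context trees*. The root has an action *enter*, whose children $1,\dots,J$ are called *contexts*. All children of contexts are terminal. Any other root action leads to a single terminal state.

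An entering policy has $n^t(\pi)=\min_j n^t(j,\pi(j))$, where $n^t(j,a)$ is the common count of the children of action $a$ at context $j$. An episode *visits* $(j,a)$ if it reaches $j$ and takes $a$ there.

Section 4.1.1 of [1] computes values from empirical transition probabilities. We call this the *model estimator*. For an entering policy it equals $\sum_j\widehat p_j\widehat\theta_{j,\pi(j)}$. Here $\widehat p_j$ is the fraction of entering episodes that reached $j$, and $\widehat\theta_{j,a}$ is the average return of the visits to $(j,a)$, or a default value if there are none.

Both estimators are exact for non-entering policies. For entering policies, both have the form

$$\widehat V^t(\pi)=\sum_{j=1}^J \widehat v^{\,t}_{j,\pi(j)}.$$

## 3 Confidence Bounds on $V(\pi)$

This section concerns the terminal estimator, under any algorithm.

### 3.1 A bound for all play counts at once

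**Lemma 1.** *Fix $\pi$, $n\ge1$ and $\delta\in(0,1]$. With probability at least $1-\delta$, every round with $n^t(\pi)\ge n$ satisfies*

$$\big|\min\{\widehat V^t(\pi),1\}-V(\pi)\big|\le4\sqrt{\frac{K+\ln(1/\delta)}{n}}.$$

*Proof.* Ignore terminal states with $q(\sigma)=0$, which are never reached. For $z\in\mathbb Z^{X(\pi)}$, set

$$u_\sigma=1+\operatorname{sgn}(z_\sigma)\sqrt{|z_\sigma|/(nq(\sigma))}.$$

Consider only those $z$ for which every $u_\sigma\ge0$. With $0^0=1$, define

$$L^t_z=\prod_{\sigma\in X(\pi)}u_\sigma^{\,n^t_+(\sigma)}\exp\big((1-u_\sigma)q(\sigma)n^t(\sigma)\big).$$

An episode of $\pi'$ multiplies this product by a factor of conditional mean $(1+y)e^{-y}\le1$, where $y=\sum_{\sigma\in X(\pi)\cap X(\pi')}q(\sigma)(u_\sigma-1)$. By Ville's inequality, $L^t_z$ ever reaches $e^{\|z\|_1}$ with probability at most $e^{-\|z\|_1}$.

Let $r=3K+2\ln(1/\delta)$. The probability that this happens for some $z$ with $\|z\|_1\ge r$ is at most

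$$e^{-r/2}\Big(\sum_{k\in\mathbb Z}e^{-|k|/2}\Big)^K\le\delta\,(4.1\,e^{-3/2})^K\le\delta.$$

Suppose that it does not happen, and take a round with $n^t(\pi)\ge n$. Put $d_\sigma=\sqrt{\widehat q^{\,t}(\sigma)}-\sqrt{q(\sigma)}$ and $z_\sigma=\operatorname{sgn}(d_\sigma)\lfloor nd_\sigma^2\rfloor$.

Dropping the argument $\sigma$, the number $u\sqrt q$ lies between $\sqrt q$ and $\sqrt{\widehat q}$. Hence $u\ge0$, and

$$\widehat q\ln u\ge u^2q\ln u\ge q(u^2-u),$$

with $0\ln0=0$. The logarithm of the $\sigma$-th factor of $L^t_z$ is therefore at least $n^t(\sigma)q(u-1)^2\ge|z_\sigma|$. It follows that $\|z\|_1<r$, and so $n\|d\|_2^2\le4K+2\ln(1/\delta)$.

The triangle inequality in the $\rho$-weighted Euclidean norm gives $|\widehat V^t(\pi)^{1/2}-V(\pi)^{1/2}|\le\|d\|_2$. Clipping $\widehat V^t(\pi)$ at 1 preserves this inequality. Multiplying by the sum of the two square roots, which is at most 2, proves the claim. ∎

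### 3.2 Overestimates correct themselves

The next lemma avoids any union bound over policies. We use two classical facts about a random walk $S_i$ with $S_0=0$ and i.i.d. increments of mean $-a<0$ and variance $v$. They are Spitzer's identity [4] and Kingman's bound [5]:

$$\sum_{i\ge1}\frac{\mathbb E(S_i)_+}{i}=\mathbb E\sup_{i\ge0} S_i\le\frac{v}{2a}.$$

If $\mu(i)$ is the mean of the first $i$ terms of an i.i.d. Bernoulli($q$) sequence, they give, for every $x>0$,

$$\mathbb E\sum_{i\ge1}\big(\mu(i)-(1+x)q\big)_+\le\frac1{2x}. \tag{2}$$

**Lemma 2.** *Fix $\Sigma'\subseteq\Sigma$ and $x,y>0$. In each non-initial round, select at most one played policy $\pi^t$ with $X(\pi^t)\subseteq\Sigma'$. Then*

$$\mathbb E\sum_t\big(\widehat V^t(\pi^t)-V(\pi^t)-x\big)_+\le\frac{|\Sigma'|}{2x}.$$

*In particular, the expected number of rounds that play such a policy with $\widehat V^t(\pi)\ge V(\pi)+y$ is at most $2|\Sigma'|/y^2$.*

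*Proof.* The outcomes of the successive plays of a fixed $\sigma$ are i.i.d. Bernoulli($q(\sigma)$). Extend them by independent draws if necessary, and let $\mu_\sigma(i)$ be their running mean. Since $V\le1$ and $\rho\in[0,1]$,

$$\widehat V^t(\pi^t)-V(\pi^t)-x\le\sum_{\sigma\in X(\pi^t)}\big(\mu_\sigma(n^t(\sigma))-(1+x)q(\sigma)\big)_+.$$

Playing $\pi^t$ increases all these counts, so each pair $(\sigma,i)$ appears in at most one round. Sum over rounds and apply (2). For the second claim, take $x=y/2$. ∎

## 4 A Lower Bound for Every Width

Let $J\ge1$, and let $A\ge2$ be even. In the context tree $\mathcal T_{J,A}$, the only root action is *enter*. Each context has $A$ actions, and each action leads to a *win* (return 1) or a *loss* (return 0). Thus $K=2J$ and $N=2JA$.

**Theorem 3.** *There is an absolute constant $c\in(0,1)$ with the following property. Run Ucb-T, or Lucb-T without its stopping test, for $T$ episodes on $\mathcal T_{J,A}$, with either estimator and any width rule. Let $\widehat\pi$ be any policy computed from these episodes, possibly at random. Then, on some instance,*

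$$\mathbb P\Big\{\Delta_{\widehat\pi}\ge c\min\{1,\sqrt{KN/T}\}\Big\}\ge c.$$

The theorem allows any recommendation rule, so the deficiency lies in the data collected.

**Corollary 4.** *On $\mathcal T_{J,A}$, for either estimator and every width rule:*

*(a) If $\epsilon\le c/4$, $\delta\le c/2$ and Lucb-T is $(\epsilon,\delta)$-PAC, then on some instance its expected number of episodes is at least $c^3KN/(8\epsilon^2)$.*

*(b) For every $T$, Ucb-T has $R_T\ge c^2\min\{T,\sqrt{KNT}\}$ on some instance.*

*Proof.* For (a), take $T=\lfloor c^2KN/(4\epsilon^2)\rfloor$. Let $\widehat\pi$ be the returned policy if the algorithm stops within $T$ episodes, and arbitrary otherwise. On some instance, $\Delta_{\widehat\pi}\ge2\epsilon$ with probability at least $c$. So the algorithm runs for more than $T$ episodes with probability at least $c-\delta\ge c/2$.

For (b), let $\widehat\pi$ be the policy of a uniformly random episode. ∎

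For comparison, run the anytime version of Moss [6, 7] separately in each context. If context $j$ is reached $T_j$ times, the regret is $O(\mathbb E\sum_j\sqrt{AT_j})=O(\sqrt{NT})$. Returning a uniformly random played policy then gives a PAC algorithm with $O(N/\epsilon^2)$ episodes for fixed $\delta$.

We now prove Theorem 3.

### 4.1 One deviation per episode

Say that an entering policy *deviates* at $j$ in round $t$ if $\widehat v^{\,t}_{j,\pi(j)}<\max_a\widehat v^{\,t}_{j,a}$.

**Lemma 5.** *On any context tree, an entering policy played in a non-initial round deviates in at most one context. The policy $\pi_1$ of Lucb-T deviates in none.*

*Proof.* The claim about $\pi_1$ is immediate. Suppose that a policy $\pi$ chosen by its index deviates in two contexts. Fix a context $j_0$ attaining the minimum in $n^t(\pi)$. At a context $j\ne j_0$ where $\pi$ deviates, switch to an action maximising $\widehat v^{\,t}_{j,a}$.

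The new policy has a strictly larger estimate and no larger count, so it has a strictly larger index. It still deviates somewhere, so it is not $\pi_1$. This contradicts the choice of $\pi$. ∎

### 4.2 Forced samples

In our instances the contexts are equally likely, and $(j,a)$ wins with probability $\theta_{j,a}$.

For the terminal estimator, a *sample* of $(j,a)$ is an episode whose policy takes $a$ at $j$, and we put $\kappa=1$. For the model estimator, a sample is a visit to $(j,a)$, and we put $\kappa=1/J$. In both cases, an episode whose policy takes $a$ at $j$ yields a sample with probability $\kappa$.

A sample *succeeds* if it ends in the win of $(j,a)$, which has probability $\theta_{j,a}/(\kappa J)$. Among the sampled actions of one context, both estimators rank actions by their fraction of successes.

Call a sample of $(j,a)$ *forced* if its round is initial or its policy deviates at $j$. There are at most $JA$ initial rounds. Lemma 5 therefore gives

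$$\mathbb E[\text{number of forced samples in the first $T$ episodes}]\le\kappa(T+J^2A). \tag{3}$$

### 4.3 An unlucky action needs many forced samples

**Lemma 6.** *There are absolute constants $c_0\in(0,1/2)$ and $C_0$ with the following property. Suppose that the samples of two actions of one context both succeed with probability $p\le1/2$. Let $m$ be an integer with $pm\ge C_0$. With probability at least $c_0$, after $T$ episodes, either one of the two actions has at most $3m$ samples, or at least $m$ of their samples were forced.*

*Proof.* No episode samples both actions. We can therefore generate the run by reading their success indicators from two independent i.i.d. tapes, drawing everything else from separate randomness.

Let $\mu_a(i)$ be the running mean of the tape of $a$, and put $x=2\sqrt{p/m}$. Running means form a reverse martingale, so Doob's inequality gives

$$\mathbb P\Big\{\sup_{i\ge m}|\mu_a(i)-p|>x\Big\}\le\frac{p}{mx^2}=\frac14.$$

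Let $\tau\le T$ be the first episode after which both actions have at least $m$ samples, with $\tau=\infty$ if there is none. On $\{\tau<\infty\}$, let $f$ be the action sampled in episode $\tau$, and $\ell$ the other action. Then $f$ has exactly $m$ samples at time $\tau$. The event

$$G=\Big\{\tau<\infty,\ \ \mu_f(m)\le p+x,\ \ \inf_{i\ge m}\mu_\ell(i)\ge p-x\Big\}$$

has probability at least $\mathbb P\{\tau<\infty\}-1/2$.

Given the history up to $\tau$ and the whole tape of $\ell$, the unread entries of $f$ are still i.i.d. Let $S_i$ be the centred sum of the first $i$ of them, and define

$$D=\Big\{S_m<-10\sqrt{pm},\ \ \max_{i\le m}|S_{m+i}-S_m|\le2\sqrt{pm}\Big\}.$$

The two conditions are independent. Let $\Phi$ be the standard normal distribution function. For large enough $C_0$, the Berry–Esseen theorem gives the first condition probability at least $\Phi(-15)/2$. Kolmogorov's inequality gives the second probability at least $3/4$. Hence $\mathbb P(D\mid G)\ge2c_0$, with $c_0=\Phi(-15)/6$.

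On $G\cap D$, every $i\in[2m,3m]$ satisfies

$$i(\mu_f(i)-p)<mx-8\sqrt{pm}=-3mx\le-ix.$$

Thus $\mu_f(i)<p-x\le\mu_\ell(i')$ for all $i'\ge m$.

Suppose also that $f$ receives more than $3m$ samples, and consider those numbered $2m+2,\dots,3m+1$. A round has at most two episodes. So each of these samples belongs to a round that starts after $\tau$, with $f$ having between $2m$ and $3m$ samples. All $m$ of them are forced.

The required event therefore has probability at least

$$\mathbb P\{\tau=\infty\}+2c_0\big(\mathbb P\{\tau<\infty\}-\tfrac12\big)\ge c_0.\qquad∎$$

### 4.4 A random instance

Put $C_1=\max\{2C_0,\,32,\,16/c_0\}$, and set

$$m=\Big\lceil\kappa C_1\max\Big\{J,\frac{T}{JA}\Big\}\Big\rceil,\qquad \eta=\sqrt{\frac{\kappa J}{m}}.$$

Then $\eta^2\le1/32$ and $\eta\ge(2C_1)^{-1/2}\min\{1,J\sqrt{A/T}\}$. Note that $J\sqrt A=\sqrt{KN}/2$.

Draw the contexts independently. With probability $1/2$, a context is *null*: all its actions win with probability $1/2$. Otherwise, choose an action and a sign uniformly, and change that action's win probability to $1/2\pm\eta$.

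Let $\mathbb P_j$ be the law conditional on context $j$ being null. Let $y_{j,a}$ be the $\mathbb P_j$-probability that $(j,a)$ has at most $3m$ samples after $T$ episodes.

Split the actions of each context into pairs. Lemma 6 applies under $\mathbb P_j$ with $p=1/(2\kappa J)$. By Markov's inequality, each pair $\{a,b\}$ satisfies

$$y_{j,a}+y_{j,b}+\tfrac1m\,\mathbb E_j[\text{number of forced samples of the pair}]\ge c_0.$$

Conditioning on a null context at most doubles a non-negative expectation. Summing over all pairs and using (3) gives

$$\sum_{j,a}y_{j,a}\ge\frac{c_0JA}{2}-\frac{2\kappa(T+J^2A)}{m}\ge\frac{c_0JA}{2}-\frac{4JA}{C_1}\ge\frac{c_0JA}{4}. \tag{4}$$

### 4.5 Final step

Fix $(j,a)$. Split the event defining $y_{j,a}$ into $F^+$, on which $\widehat\pi(j)\ne a$, and $F^-$, on which $\widehat\pi(j)=a$. Let $\mathbb P^\pm$ be the law conditional on $\theta_{j,a}=1/2\pm\eta$. Under $\mathbb P^\pm$, the event $F^\pm$ makes context $j$ contribute $\eta/J$ to $\Delta_{\widehat\pi}$.

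Only samples of $(j,a)$ contribute to the likelihood ratio $d\mathbb P_j/d\mathbb P^\pm$. Let $\Lambda$ be the product of the factors from the first $3m$ samples, or from all samples if there are fewer. On $F^\pm$, it is the entire ratio.

A sample reaches $j$ with probability $1/(\kappa J)$. So under $\mathbb P^\pm$, each factor has conditional second moment

$$1+\frac1{\kappa J}\cdot\frac{4\eta^2}{1-4\eta^2}\le1+\frac5m.$$

Hence $\mathbb E^\pm\Lambda^2\le e^{15}$. Cauchy–Schwarz gives $\mathbb P^\pm(F^\pm)\ge e^{-15}\,\mathbb P_j(F^\pm)^2$, and so

$$\mathbb P^+(F^+)+\mathbb P^-(F^-)\ge e^{-15}y_{j,a}^2/2.$$

Each choice of action and sign has prior probability $1/(4A)$. By (4) and convexity,

$$\mathbb E\Delta_{\widehat\pi}\ge\frac{\eta}{4JA}\sum_{j,a}\frac{e^{-15}y_{j,a}^2}{2}\ge2c_1\eta,\qquad\text{where } c_1=\frac{e^{-15}c_0^2}{256}.$$

Every gap is at most $\eta$, so $\mathbb P\{\Delta_{\widehat\pi}\ge c_1\eta\}\ge c_1$. This probability is an average over instances, and some instance attains it. Theorem 3 follows. ∎

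## 5 An Exponential Trap for Narrow Widths

We now add a safe alternative. Greedy choices make a good subtree look poor, and a narrow width lets the algorithm abandon it.

The context tree $\mathcal U_{J,B}$ has $J$ contexts with two actions each. Each of these actions has three children, with returns $0$, $3/4$ and $1$. The root also has a *safe* action with return $0.99$, and $B\ge0$ *side* actions with return 0. Thus $K=3J$ and $N=6J+B+1$.

For $g\in\{0,1\}^J$, the instance $\mathcal M_g$ has equally likely contexts. At context $j$, the *right* action $g_j$ always returns 1, and the *wrong* action always returns $3/4$. The optimal value is 1.

Throughout this section, the model estimator's default value is below $3/4$. This includes the value 0 and the value $7/12$ given by a uniform distribution over children.

**Theorem 7.** *Let $J$ exceed a sufficiently large absolute constant, and use either estimator.*

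*(a) Let $B=0$ and $\epsilon<0.01$. Suppose that $\beta_t(m)\le\epsilon/3$ whenever $m\ge J/2000$ and $t\le J^2$. On some $\mathcal M_g$, with probability $1-O(1/(\epsilon^2J))$, Lucb-T returns a policy of gap at least $0.01$.*

*(b) Let $B\ge0$ and $T\ge10J$. Suppose that $\beta_t(m)\le0.01$ whenever $m\ge J/2000$ and $t\le T$. On some $\mathcal M_g$, Ucb-T has $R_T\ge T/200$.*

The experiments in [1, Appendix G] use $\beta_t(m)=\sqrt{C\ln(t/\delta)/m}$ with a constant $C$. For fixed $C$, $\delta$ and $\epsilon<0.01$, part (a) applies for all large $J$. Part (b) applies whenever

$$10J\le T\le\delta\exp(5\cdot10^{-8}J/C).$$

*Proof of Theorem 7.* Draw $g$ uniformly, and put $T=J^2$ in part (a). If Lucb-T stops, extend its run by playing the returned policy forever.

**Trapped contexts.** Number the entering episodes. At most $J+1$ of them are initial: the first plays $J$ of the $2J$ context–action pairs, and each later one plays a new pair.

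Call a context *spoiled* if it is first reached in one of the entering episodes $J+2,\dots,3J$, and the wrong action is taken then. It is *trapped* from then until its right action is visited.

The contexts of entering episodes are i.i.d. uniform. The expected number first reached in this range is $(e^{-1}-e^{-3})J+O(1)$. By the bounded-differences inequality, this number is at least $0.31J$, except with probability $e^{-\Omega(J)}$.

When $j$ is first reached, $g_j$ is uniform given the past. So the following event fails with probability $e^{-\Omega(J)}$.

- $E_1$: if there are at least $3J$ entering episodes, then at least $0.15J$ contexts are spoiled.

**Attempts.** An *attempt* is an entering episode whose policy takes the right action at some currently trapped context. It *succeeds* if it reaches such a context. Only successful attempts release trapped contexts.

If $j$ is trapped at the start of a round, both estimators strictly prefer its wrong action. So taking the right action there is a deviation. At most one further context becomes trapped between the two episodes of a round.

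By Lemma 5, an attempt therefore takes the right action in at most two trapped contexts, and it succeeds with probability at most $2/J$. The same lemma shows that $\pi_1$ never makes an attempt.

Put $Q=\lfloor J^2/500\rfloor$. By a Chernoff bound, the following event fails with probability $e^{-\Omega(J)}$.

- $E_2$: at most $0.01J$ of the first $Q$ attempts succeed.

**Overestimates.** For each $y>0$, the expected number of rounds that play a policy with $\widehat V^t\ge V+y$ is at most $12J/y^2$. For the terminal estimator, this is Lemma 2 applied to the $6J$ terminal states below *enter*.

For the model estimator, $\widehat\theta_{j,a}$ never exceeds the true return of $(j,a)$. Hence

$$\widehat V^t(\pi)-V(\pi)-x\le\sum_j\big(\widehat p_j-(1+x)/J\big)_+.$$

Each $\widehat p_j$ is a running mean that advances with every entering episode. So (2) with $x=y/2$ gives the claim.

By Markov's inequality, the following event fails with probability $O(1/J)$.

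- $E_3$: at most $J^2/2000$ rounds play a policy with $\widehat V^t\ge V+0.01$.

**There are few attempts.** Assume $E_1\cap E_2\cap E_3$. Consider an entering episode after the $3J$-th, preceded by fewer than $Q$ attempts. At least $0.14J$ contexts are trapped. Its policy is therefore wrong in at least $0.14J-2\ge0.12J$ contexts, and

$$V(\pi)\le0.97. \tag{5}$$

Suppose that this episode is an attempt in a round $t\le T$. Its policy was chosen by its index. Several policies take the safe action, so this index is at least $0.99$. By (5) and the assumption on the width, either $n^t(\pi)<J/2000$ or $\widehat V^t(\pi)\ge V(\pi)+0.01$.

Counting over the $2J$ context–action pairs bounds the first case by $J^2/1000$ rounds. The event $E_3$ bounds the second. A round contains at most one attempt. If there were $Q$ attempts by round $T$, we would have

$$Q\le3J+J^2/1000+J^2/2000,$$

which is false for large $J$. So there are fewer than $Q$ attempts by round $T$.

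**Part (b).** By (5), every episode other than the first $3J$ entering ones has gap at least $0.01$. Averaged over $g$, the regret is at least $(1-O(1/J))(T-3J)/100\ge T/200$.

**Part (a).** By (1), each non-initial round that does not stop either plays a policy with count below $J/2000$, or has $\widehat V^t(\pi_1)>V(\pi_1)+\epsilon/3$, as long as $t\le J^2$. There are at most $(2J+1)J/2000$ rounds of the first kind. There are at most $J^2/2$ of the second kind, except with probability $O(1/(\epsilon^2J))$. There are at most $J+2$ initial rounds. So Lucb-T stops by round $J^2$.

If the returned policy is safe, its gap is $0.01$. Otherwise it enters and deviates nowhere, so it is wrong at every trapped context. It is also wrong at every context that it spoils in the extended run. The extension thus contains no attempts, and (5) applies to the returned policy.

In both parts, some fixed $g$ attains the averaged bound. ∎

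A wide width escapes the trap, but it must then be paid for on every terminal state.

**Corollary 8.** *Let $\beta_t(m)=\sqrt{f(t)/m}$ for a deterministic non-decreasing $f$. Let $J$ be sufficiently large, $B\ge J$ and $T\ge BJ^2$. With either estimator, Ucb-T has $R_T=\Omega(K\Gamma)$ on some instance on $\mathcal U_{J,B}$.*

*Proof.* Put $\alpha=5\cdot10^{-8}$ and $T'=\lfloor T/2\rfloor$.

If $f(T')\le\alpha J$, Theorem 7(b) gives $R_T\ge T'/200$ on some $\mathcal M_g$. There $\Gamma\le24J^2+100+B$, so $K\Gamma=O(BJ^2)=O(T)$.

Otherwise, take an instance in which every context action returns 0. All estimates are then below 1, and $\Gamma\le N/0.99$. Put $m'=\alpha J/4$, and suppose that some side action is played fewer than $m'$ times.

In every non-initial round $t\in[T',T]$, that action has index at least $\sqrt{f(t)/m'}\ge2$. The policy played must then have width at least $\frac12\sqrt{f(t)/m'}$, and hence count at most $4m'$. By counting, $T/2\le N(4m'+1)$. Since $N\le8B$, this is false for large $J$.

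So each side action is played at least $m'$ times, and $R_T\ge0.99\,Bm'=\Omega(KN)=\Omega(K\Gamma)$. ∎

Taking $B=J$ and $T=J^3$ gives regret $\Omega(N\Gamma)$, while $\ln T=O(\ln N)$. So no width of this form gives Ucb-T a bound of $O(\Gamma\ln T)$.

## 6 Algorithms and Analysis

This section uses the terminal estimator and applies to every T-MDP. Only the width changes.

### 6.1 Lucb-T for the PAC setting

**Theorem 9.** *With $\beta_t(m)=4\sqrt{(K+\ln(2N^Km^2/\delta))/m}$, Lucb-T is $(\epsilon,\delta)$-PAC. Its expected number of episodes is*

$$O\Big(\frac{N}{\epsilon^2}\Big(K\ln N+\ln\frac1{\epsilon\delta}\Big)\Big).$$

*Proof.* There are at most $N^K$ distinct sets $X(\pi)$. Apply Lemma 1 to each of them and each $m\ge1$, with mistake probability $\delta/(2N^Km^2)$. With probability at least $1-\delta$, every policy's value always lies within its width of $\min\{\widehat V^t,1\}$. The stopping test then ensures that $\Delta_{\pi_1}\le\epsilon$.

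The width is at most $\epsilon/3$ for counts above some $m_1=O\big((K\ln N+\ln(1/(\epsilon\delta)))/\epsilon^2\big)$. By (1), counting and Lemma 2, the expected number of rounds before stopping is at most $N+Nm_1+18N/\epsilon^2$. ∎

### 6.2 Ucb-T for the regret-minimisation setting

Write $\ln_+x=\max\{0,\ln x\}$.

**Theorem 10.** *For every $T\ge1$:*

*(a) With $\beta_t(m)=4\sqrt{(K+3\ln t)/m}$, Ucb-T has $R_T\le600\,(K+3\ln T)\,\Gamma$.*

*(b) With $\beta_t(m)=6\sqrt{(K+\ln_+(t/(Nm)))/m}$, Ucb-T has $R_T=O(\sqrt{KNT})$.*

*Proof.* Let $\pi^t$ be the policy played in round $t$. Put $Z_t=(V(\pi^\star)-I^t(\pi^\star))_+$ in non-initial rounds, and $Z_t=0$ otherwise. Each non-initial round satisfies

$$\Delta_{\pi^t}\le Z_t+\big(\widehat V^t(\pi^t)-V(\pi^t)\big)+\beta_t(n^t(\pi^t)). \tag{6}$$

**Part (a).** Assume that some policy is suboptimal, so that $\Gamma\ge1$. Put $L=K+3\ln T$.

Each suboptimal initial round can be charged to a distinct terminal state in the sum $\Gamma$. These rounds therefore cost at most $\Gamma$. Lemma 1, with a union bound over $n\le t$, gives $\mathbb P\{Z_t>0\}\le t^{-2}$. So rounds with $Z_t>0$ cost at most 2.

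For $x\in\{1/2,1/4,\dots\}$, consider the remaining rounds with $\Delta_{\pi^t}\in(x,2x]$. In these rounds,

$$X(\pi^t)\subseteq\Sigma_x=\{\sigma:\Delta^{\min}_\sigma\le2x\}.$$

By (6), either the overestimate or the width exceeds $x/2$. Lemma 2 bounds the expected number of rounds of the first kind by $8|\Sigma_x|/x^2$. Counting within $\Sigma_x$ bounds the second kind by $64L|\Sigma_x|/x^2$. The total cost is at most

$$\sum_x\frac{144L|\Sigma_x|}{x}=144L\sum_\sigma\ \sum_{x\ge\Delta^{\min}_\sigma/2}\frac1x\le576L\,\Gamma.$$

**Part (b).** The initial rounds cost at most $\min\{N,T\}\le\sqrt{NT}$. We bound the three terms of (6) in turn.

For $n=1,2,4,\dots$, put $\delta_n=\min\{1,2Nn/t\}$. If $n\le n^t(\pi^\star)<2n$, the width of $\pi^\star$ is at least $4\sqrt{(K+\ln(1/\delta_n))/n}$. Lemma 1 then gives, for every $s\ge0$,

$$\mathbb P\big\{n\le n^t(\pi^\star)<2n,\ \ Z_t>4\sqrt{s/n}\big\}\le\delta_ne^{-s}.$$

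Hence $\mathbb EZ_t\le\sum_n4\delta_n/\sqrt n=O(\sqrt{N/t})$. Summing over $t$ gives $O(\sqrt{NT})$.

By Lemma 2 with $x=\sqrt{N/T}$, the overestimates contribute at most $xT+N/(2x)=O(\sqrt{NT})$ in expectation.

Finally, put $M=T/N$. Rounds with count above $M$ have width $6\sqrt{K/n^t(\pi^t)}\le6\sqrt{K/M}$. Each smaller count occurs in at most $N$ rounds. The widths therefore sum to at most

$$6T\sqrt{K/M}+6N\int_0^M\sqrt{\frac{K+\ln(M/u)}{u}}\,du=O(\sqrt{KNT}).\qquad∎$$

### 6.3 The exact price

Fix $2\le K\le N/2$ and $T\ge KN$. Consider the trees with at most $N$ terminal states, of which at most $K$ are consistent with any policy. This class contains $\mathcal T_{J,A}$ with $J=\lfloor K/2\rfloor$ and $A=2\lfloor N/(4J)\rfloor$.

By Corollary 4 and Theorem 10(b), the worst-case regret of Ucb-T on this class, under the best width rule, is

$$\Theta\big(\sqrt{KNT}\big).$$

For fixed small $\delta$ and small $\epsilon$, the corresponding sample complexity of Lucb-T is $KN/\epsilon^2$, up to logarithmic factors.

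## 7 Related Work and Discussion

The closest work is [1], which introduced the algorithms and proved upper bounds. We know of no earlier lower bound for them. Our results do not contradict its Theorems 9 and 10, which use a wide width. They show that its factor $N\ln T$ can be reduced to $K+\ln T$. For widths $\sqrt{f(t)/m}$, Corollary 8 shows that the term $K$ is needed. The term $\ln T$ is needed already for Bernoulli bandits [8].

Lower bounds for classes of algorithms are known in general MDPs. Simchowitz and Jamieson [9] and Dann et al. [10] prove them for optimistic algorithms, and Wagenmaker et al. [11] for low-regret algorithms in the PAC setting. These concern instance-dependent optimality. Shah et al. point out that their algorithms are not optimistic in that sense, since the bonus belongs to a whole policy. Theorem 3 shows that such a bonus is polynomially suboptimal even in the worst case.

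Exponential transients are known for Uct on deep trees [12] and for Thompson sampling in combinatorial bandits [13]. Our trap has horizon two, and its only randomness is the choice of context. Minimax rates for extensive-form games under trajectory feedback are studied in [14, 15].

Several of our tools have precedents.

- Banihashem et al. [16] show that greedy bandit play gets stuck, by combining anti-concentration with a maximal inequality. Lemma 6 uses this idea to bound the forced exploration needed to escape.
- The negative bias of greedily sampled means is studied by Shin et al. [17]. Madhow et al. [18] use tapes to bound the error of plug-in policy evaluation from adaptive data. Recent work [19] examines the accuracy lost by keeping only counts from an adaptive log.
- Lemma 1 follows the method of multiplying per-arm martingales [20].
- The grouping by gaps in Theorem 10(a) is in the spirit of [21], and the width in Theorem 10(b) adapts Moss [6, 7].

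Our constants are not optimised, and they are very small in the lower bounds. The results concern scaling, with the maximisations performed exactly as in Algorithms 1 and 2 of [1]. They make no prediction about the released code on the benchmark games.

## 8 Conclusion and Future Work

With a width based on the least-played terminal state, a policy explores in only one context per episode. On our trees this costs a factor $\sqrt K$ in regret and $K$ in sample complexity, whatever non-increasing width is used. Suitable widths attain these rates on every T-MDP, up to logarithms in the PAC setting. The simplified width of [1] can instead cause linear regret for exponentially long. Removing the factor $K$ therefore requires a change to the estimator or to the form of the index.

Two questions remain. The first is whether the factor $\ln N$ in Theorem 9 is necessary. The second is whether Lucb-T-Uniform obeys the same lower bound. Its estimate is not a sum of separate terms for the contexts, so Lemma 5 does not apply to it.
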